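# Limits of Approximation Space Construction from a Single Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Böhmer et al. (2013) call basis functions *optimal* if they minimize the mean projection error of value functions. For white noise rewards, they argue that no method based on a single Markov chain comes closer to this optimum than *slow feature analysis* (SFA). This article determines how close one can come. We consider a fixed policy, a discount factor $\gamma$, and ergodic chains with at most $N$ states and bounded mixing time. From $n$ samples, $p$ features must be chosen in the span of a given bounded, whitened dictionary of fixed size $m$. Let $\Delta=\gamma^2/(1-\gamma^2)^2$. For $1\ll n\ll N/\log N$, the minimax excess error tends to exactly $\Delta\,p(m-p)/m$ as the bounds on mixing time and dictionary are relaxed. A randomized *principal component analysis of eligibility traces* attains this value. No algorithm improves on it, even with a forward simulator that permits *double sampling*. For $n\gg N/\log N$ the minimax excess error vanishes. The worst case of SFA, even with infinite data, is exactly $4\Delta\min(p,m-p)$, so SFA is suboptimal for every $\gamma$. Finally, the mean error of the *least-squares temporal difference* (LSTD) solution can be minimized from a single chain at rate $n^{-1/2}$, independently of $N$, by solving a non-convex problem.

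**Keywords:** reinforcement learning, slow feature analysis, eligibility traces, double sampling, minimax lower bounds

## 1. Introduction

Linear *reinforcement learning* (RL) represents value functions in an *approximation space* spanned by a few basis functions. An agent that expects many tasks in one environment can construct this space before any reward is known. Often the only available data is one long sequence of states.

Böhmer et al. (2013, Definition 12) proposed to judge such a space by the mean squared projection error of the anticipated value functions. Their Theorem 13 states that, for white noise rewards and a given function set, *slow feature analysis* (SFA, Wiskott and Sejnowski, 2002) minimizes an upper bound on this criterion. They observed that the criterion itself involves a squared conditional expectation, which calls for double sampling. From this they argued informally that SFA is the best one can obtain from a single Markov chain, whether or not the chain is reversible.

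This article turns that argument into a minimax problem and solves it for dictionaries of fixed size. A sufficiently long trajectory identifies any fixed finite chain, so we ask for guarantees that hold in large state spaces. The anticipated obstacle exists, and it survives ordinary double sampling. It does not, however, make SFA the best method.

### 1.1 Optimal Approximation Spaces

If the transition operator is known and the features are unrestricted, the optimal space is spanned by the leading left singular functions of the successor representation (see, e.g., Le Lan et al., 2023b). Le Lan et al. (2023a) learn such subspaces given sampled entries of the matrix. Giorgi et al. (2026) give upper bounds on the error of Laplacian features in non-reversible chains under the average reward criterion.

The *symmetrized* successor representation, on which our algorithm is based, has appeared before. It arises from multi-lag variants of SFA (Seabrook and Wiskott, 2024) and from a trace objective in the analysis of TD-learning (Tang and Munos, 2023). Ollivier (2025) proved that its eigenfunctions are optimal for strongly regularized successor features in deterministic environments as $\gamma\to1$. None of these works gives a minimax guarantee for the projection error from one trajectory.

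### 1.2 Double Sampling

The Bellman error is not determined by the law of the observed features and rewards (Sutton and Barto, 2018, Section 11.6). The closest lower bound known to us is due to Duan et al. (2021). They show that every algorithm that minimizes the Bellman error over a function class can suffer an excess risk of order $\min(1,\sqrt N/n)$. In their problem, a second successor for each sampled state removes the difficulty.

Our lower bound concerns feature construction and is stronger in three respects. It holds with a forward simulator, it has the exact constant, and it persists up to order $N/\log N$ samples, which we show to be the true threshold. The scale $N/\log N$ is familiar from the estimation of distribution properties. We adapt the moment matching method of that field (Valiant and Valiant, 2011; Wu and Yang, 2016; Jiao et al., 2018) and its use of damped alternating weights (Orlitsky et al., 2016).

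### 1.3 Contributions

In the setting of Section 2, this article makes three contributions:

1. We compute the exact worst-case excess error of SFA (Section 4.2) and the exact asymptotic minimax excess error (Section 4.3). The former is between four and eight times the latter. In terms of the *fraction* of the achievable error reduction, the gap is of order $1/(1-\gamma)$ when $m/p$ is large.
2. We prove that order $N/\log N$ samples are necessary to improve on the minimax constant, and sufficient to make the excess error arbitrarily small (Section 4.3).
3. We show that the mean LSTD error is subject to no such barrier, and that SFA does not minimize it (Section 4.4).

All results are theoretical and concern the sampling policy. Section 5 discusses what they leave open.

## 2. Reinforcement Learning

This section defines the criterion and the sampling model. Throughout, $\gamma\in(0,1)$ and the integers $1\le p<m$ are fixed, and
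$$c:=\frac1{1-\gamma^2},\qquad \Delta:=\gamma^2c^2=c^2-c .$$
We write $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semi-definite order.

### 2.1 Value Functions and Approximation Spaces

A fixed policy induces an irreducible, aperiodic transition kernel $P$ on a finite set $\mathcal Z$, with steady state distribution $\xi$. The adjoint $P^*$ in $L^2(\mathcal Z,\xi)$ is the kernel of the time-reversed chain. A reward $r$ has the value function $v_r=\Theta r$, where $\Theta:=(I-\gamma P)^{-1}$. Rewards are *white noise*, that is, $\mathbb E\langle f,r\rangle_\xi^2=\|f\|_\xi^2$ for all $f$. Consequently $\mathbb E\|Kr\|_\xi^2$ is the squared Hilbert-Schmidt norm $\|K\|_{HS}^2$ for every operator $K$.

The function set is spanned by a *dictionary* $\psi:\mathcal Z\to\mathbb R^m$. We assume that it is *whitened*: $\mathbb E_\xi\psi=0$ and $\mathbb E_\xi\psi\psi^\top=I$. Choosing $p$ features amounts to choosing an orthogonal projector $\Pi$ of rank $p$ in $\mathbb R^m$. The approximation space $\mathcal F_\Pi$ is spanned by the constant and the functions $u^\top\psi$ with $u\in\operatorname{range}\Pi$. By Pythagoras' theorem, the criterion of Böhmer et al. (2013) equals
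$$\mathbb E\min_{f\in\mathcal F_\Pi}\|v_r-f\|_\xi^2=\|\Theta\|_{HS}^2-(1-\gamma)^{-2}-\operatorname{tr}(\Pi G),\qquad G_{ij}:=\langle\Theta^*\psi_i,\Theta^*\psi_j\rangle_\xi .$$
Thus $\operatorname{tr}(\Pi G)$ is the error reduction due to the $p$ features.

**Definition 1** *Let $\Pi_\star$ maximize $\operatorname{tr}(\Pi G)$. The "regret" (excess error) of $\Pi$ is $\operatorname{tr}((\Pi_\star-\Pi)G)$. Its "efficiency" is $\operatorname{tr}(\Pi G)/\operatorname{tr}(\Pi_\star G)$.*

### 2.2 Sampling

For an integer $\tau\geq1$, let $\mathcal C(N,\tau,B)$ contain all instances $(\mathcal Z,P,\psi)$ as above with
$$|\mathcal Z|\le N,\qquad \|\psi(x)\|_2\le B,\qquad \|P^k(x,\cdot)-\xi\|_{TV}\le2^{-\lfloor k/\tau\rfloor}\qquad\forall x\in\mathcal Z,\ k\ge0 .$$
An algorithm knows $\mathcal Z$, $\psi$ and all parameters, but neither $P$ nor $\xi$. It may be randomized, and it sees the states themselves in addition to their features.

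A *single-chain algorithm* observes a stationary trajectory $x_1,\dots,x_n$. A *simulator algorithm* makes $n$ adaptive calls. Each call draws either from $\xi$, or from $P(x,\cdot)$ for a state $x$ of its choice. Simulator algorithms include single-chain algorithms and can perform double sampling.

## 3. Basis Function Construction

Both methods in this section use the lagged covariances of the stationary chain,
$$C_k:=\mathbb E\,\psi(x_0)\psi(x_k)^\top,\qquad T:=\sum_{k\ge0}\gamma^kC_k,\qquad\text{so that}\quad T_{ij}=\langle\psi_i,\Theta\psi_j\rangle_\xi .$$
Their estimates are $\hat C_k:=\frac1n\sum_{t=k+1}^n\psi(x_{t-k})\psi(x_t)^\top$ and $\hat T:=\sum_k\gamma^k\hat C_k$.

### 3.1 Slow Feature Analysis

SFA minimizes the *slowness* $\mathcal S(f)=\mathbb E(f(x_1)-f(x_0))^2$, summed over $p$ orthonormal features. Define
$$D:=(1+\gamma^2)I-\gamma(C_1+C_1^\top).$$
For unit vectors $u$ one has $u^\top Du=(1-\gamma)^2+\gamma\,\mathcal S(u^\top\psi)$. SFA therefore minimizes $\operatorname{tr}(\Pi D)$. We grant it exact knowledge of $D$.

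### 3.2 Principal Components of Eligibility Traces

The *eligibility trace* of the dictionary is $e_t:=\sum_{k\ge0}\gamma^k\psi(x_{t-k})$. Taking second moments in $\gamma e_{t-1}=e_t-\psi(x_t)$ yields its covariance,
$$M:=\mathbb E\,e_te_t^\top=c\,(T+T^\top-I).\tag{1}$$
Let $\hat M:=c(\hat T+\hat T^\top-I)$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$. We consider two algorithms.

- *Trace PCA* selects $p$ eigenvectors with the largest eigenvalues.
- *Randomized trace PCA* selects exactly $p$ eigenvectors at random, such that $u_i$ is included with probability
$$Q_i:=\min\Big\{1,\max\Big\{0,\frac{\lambda_i-\mu}{\Delta}\Big\}\Big\},\qquad\text{where $\mu$ is chosen so that }\sum_iQ_i=p .$$

To draw such a set, partition $[0,p)$ into intervals of lengths $Q_i$. Then select the intervals that contain one of $z,z+1,\dots,z+p-1$, for $z$ uniform on $[0,1)$. Since traces can be updated recursively, both algorithms take $O(nm^2+m^3)$ operations.

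Random selection of eigenvectors with capped probabilities is borrowed from online PCA (Warmuth and Kuzmin, 2008). Randomizing to reduce regret under partial identification is known from treatment choice (Manski, 2007).

## 4. Theoretical Analysis

This section first bounds $G$ by observable matrices. It then shows that the resulting guarantees are tight. All proofs are in Appendix A.

### 4.1 What a Single Chain Reveals

The function $g:=\Theta^*\psi$ is the *expected eligibility trace* $g(x)=\mathbb E[e_t\mid x_t=x]$ (see van Hasselt et al., 2021), and $G=\mathbb E_\xi\,gg^\top$. The difference $M-G$ is therefore the covariance of that part of the trace which the current state has forgotten. The next lemma limits its size.

**Lemma 2** *For every instance and every $s>0$,*
$$M-\Delta I\preceq G\preceq M,\qquad(1-\gamma^2)M\preceq G,\tag{2}$$
$$\tfrac2sI-\tfrac1{s^2}D\preceq G\preceq c^2\big(2(1+\gamma^2)I-D\big).\tag{3}$$

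For $s=1/c$, the two sides of (3) differ by $4\Delta I$. Slowness thus confines $G$ to an interval of width $4\Delta$, whereas the trace covariance confines it to one of width $\Delta$.

### 4.2 The Worst Case of SFA

**Theorem 3** *The supremum of the regret of SFA over all instances is $4\Delta\min(p,m-p)$. Its efficiency is at least $\big(\frac{1-\gamma^2}{1+\gamma^2}\big)^2$, and this is the infimum if $p\le m/2$.*

The extremal instances offer two kinds of features. The first kind rotates at a steady frequency. The second mixes an almost permanent signal with one that flips at every step. SFA prefers the rotating features because they are marginally slower, although they average out within the horizon.

### 4.3 The Minimax Regret

**Theorem 4** *There is a constant $C_0$, depending only on $\gamma$ and $p$, such that on every instance in $\mathcal C(N,\tau,B)$:*

*(a) randomized trace PCA has expected regret at most $\Delta\frac{p(m-p)}m+C_0B^2\sqrt{\tau/n}$;*

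*(b) trace PCA has expected efficiency at least $1-\gamma^2-C_0B^2\sqrt{\tau/n}$.*

Neither bound depends on $N$. Our main result shows that using the identity of states, higher moments or a simulator does not improve on the constant in (a).

**Theorem 5** *For every $\varepsilon>0$ there are $\tau,B,N_0$ and $\kappa>0$, depending only on $\varepsilon,\gamma,m$, with the following property. If $N\ge N_0$ and $n\le\kappa N/\log N$, then every simulator algorithm with $n$ calls has*

*(a) expected regret at least $\Delta\frac{p(m-p)}m-\varepsilon$ on some instance in $\mathcal C(N,\tau,B)$;*

*(b) expected efficiency at most $1-\gamma^2+\gamma^2\frac pm+\varepsilon$ on some instance in $\mathcal C(N,\tau,B)$.*

In the hard instances for (a), one feature grows exponentially along a *ramp*, with a random sign. The chain then enters one of many *corridors*, where all features vanish. If the corridor reveals the sign, rewards inside it affect the two ramps differently, and the feature is useful for representing their values. If it does not, the feature is worth about $\Delta$ less. Telling these cases apart requires comparing two distributions on a very large set.

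The range of $n$ in Theorem 5 cannot be extended beyond a constant factor.

**Theorem 6** *For all $\varepsilon>0$, $\tau$ and $B$ there are $C$ and $N_0$ with the following property. If $N\ge N_0$ and $n\ge CN/\log N$, some single-chain algorithm has expected regret at most $\varepsilon$ on all of $\mathcal C(N,\tau,B)$.*

Let $\mathcal R_n(N,\tau,B)$ be the minimax expected regret of either class of algorithms. Theorems 4 to 6 immediately give a phase transition.

**Corollary 7** *Let $n=n(N)\to\infty$. If $n\log N/N\to0$, then*
$$\lim_{\tau,B\to\infty}\liminf_{N\to\infty}\mathcal R_n=\lim_{\tau,B\to\infty}\limsup_{N\to\infty}\mathcal R_n=\frac{\gamma^2}{(1-\gamma^2)^2}\cdot\frac{p(m-p)}m .$$
*If $n\log N/N\to\infty$, then $\mathcal R_n\to0$ for all fixed $\tau$ and $B$.*

### 4.4 The LSTD Error

Böhmer et al. (2013) adopted the projection error because it bounds the error of LSTD (Tsitsiklis and Van Roy, 1997). One can also consider the latter directly, as Le Lan et al. (2023b) do. Let $f_r\in\mathcal F_\Pi$ be the LSTD fixed point, defined by $r-(I-\gamma P)f_r\perp\mathcal F_\Pi$, and let $\mathcal L(\Pi):=\mathbb E\|v_r-f_r\|_\xi^2$.

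**Theorem 8** *Write $\Pi=UU^\top$ with $U^\top U=I_p$, and let $A:=I_p-\gamma U^\top C_1U$. Then*
$$\mathcal L(\Pi)=\|\Theta\|_{HS}^2-(1-\gamma)^{-2}-2\operatorname{tr}\big(A^{-\top}U^\top TU\big)+\|A^{-1}\|_F^2 .\tag{4}$$
*Some single-chain algorithm achieves $\mathbb E\mathcal L(\Pi)-\min\mathcal L\le C_0'B^2\sqrt{\tau/n}$ on $\mathcal C(N,\tau,B)$, where $C_0'$ depends only on $\gamma$ and $p$. For SFA, the supremum of $\mathcal L(\Pi)-\min\mathcal L$ over all instances is at least $4\Delta\min(p,m-p)$.*

The matrix $G$ does not occur in (4). The sampling barrier is therefore introduced by the step from the LSTD error to its upper bound.

### 4.5 Conclusion

The table collects the limiting worst-case values for $p\le m/2$.

| Method | Regret | Efficiency | Excess LSTD error |
|---|---|---|---|
| SFA, infinite data | $4\Delta p$ | $\big(\frac{1-\gamma^2}{1+\gamma^2}\big)^2$ | at least $4\Delta p$ |
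| Best for each column, $1\ll n\ll\frac N{\log N}$ | $\Delta p\,(1-\frac pm)$ | between $1-\gamma^2$ and $1-\gamma^2+\gamma^2\frac pm$ | $0$ |
| Best for each column, $n\gg\frac N{\log N}$ | $0$ | $1$ | $0$ |

## 5. Discussion

### 5.1 The Direction of Double Sampling

Two conditionally independent *pasts* of the same state give traces $e,e'$ with $\mathbb E\,ee'^\top=G$. A simulator of $P^*$ would therefore remove the barrier. This agrees with the appearance of the adjoint in the argument of Böhmer et al. (2013). Theorem 5 shows that a simulator of $P$ is no substitute.

### 5.2 The Role of the Function Set

Suppose that $P$ is self-adjoint and leaves the span of the dictionary invariant. Then $G$, $M$ and $-D$ are increasing functions of $C_1$, so SFA and trace PCA with exact moments are both optimal. Randomization can only hurt in this case.

A rich function set alone does not rescue SFA. Let $p=2$ and let the dictionary span *all* zero-mean functions on $\mathbb Z_k\times\{1,2,3\}$, where $k=\lceil(1-\gamma)^{-2/3}\rceil$ and $\gamma$ is close to one. The first coordinate advances by one per step. The second is redrawn uniformly with probability $2(1-\cos\frac{2\pi}k)$. An arbitrarily rare uniform restart makes the chain ergodic.

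SFA selects the first sine and cosine on $\mathbb Z_k$, each of which reduces the error by $O(k^2)$. The two zero-mean functions of the second coordinate each reduce it by $(1-o(1))(1-\gamma)^{-2}$. The regret of SFA is thus $(4-o(1))\Delta p$ as $\gamma\to1$.

### 5.3 Open Questions

Theorem 5 holds for fixed $m$, and its dictionaries need not contain the unrestricted optimal features. We do not know the minimax constant under such a realizability assumption. The minimax efficiency is determined only up to $\gamma^2p/m$. Finally, minimizing (4) is a non-convex problem, and we make no claim about its computational cost.

## 6. Summary

This article asked how well optimal basis functions can be selected from a dictionary of fixed size, given one Markov chain. Below order $N/\log N$ samples, the asymptotic minimax regret is $\Delta p(m-p)/m$, with or without a forward simulator. Randomized PCA of eligibility traces attains it, and the worst case of SFA exceeds it by a factor of more than four. Above that threshold the regret vanishes. For the LSTD error, the number of samples needed does not depend on the number of states.

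## Appendix A. Proofs of Section 4

Symbols introduced within a proof are local to it. The auxiliary Lemmas 9 and 10 are proved at the end.

### Proof of Lemma 2

Since $g(x_t)=\mathbb E[e_t\mid x_t]$, we have $G\preceq M$ and $\mathbb E_\xi\,g\psi^\top=T$. For every real $a$, Equation (1) gives
$$0\preceq\mathbb E_\xi(g-a\psi)(g-a\psi)^\top=G-\tfrac acM+(a^2-a)I .$$
The choices $a=c$ and $a=1$ complete the proof of (2).

Let $u$ be a unit vector, $f=u^\top\psi$ and $h=(I-\gamma P)f$. Then $\langle\Theta^*f,h\rangle_\xi=1$. Moreover $\|h\|_\xi^2\le u^\top Du$, because $P$ is a non-expansion. The left side of (3) follows from
$$0\le\|\Theta^*f-h/s\|_\xi^2\le u^\top Gu-2/s+u^\top Du/s^2 .$$

Let $\nu$ be the spectral probability measure of the stationary sequence $f(x_t)$, and put $\chi(\omega):=1+\gamma^2-2\gamma\cos\omega$. Then $u^\top Du=\int\chi\,d\nu$ and $u^\top Mu=\int\chi^{-1}d\nu$. On $[(1-\gamma)^2,(1+\gamma)^2]$ the reciprocal lies below its chord, so $\chi^{-1}\le c^2(2+2\gamma^2-\chi)$. Together with $G\preceq M$, this proves the right side of (3). ∎

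### Proof of Theorem 3

*Guarantees.* The calculations follow the classical Shisha-Mond and Kantorovich inequalities. Let $\Pi$ be the SFA solution and $X=\Pi_\star-\Pi$, so that $\operatorname{tr}X=0$ and $\operatorname{tr}(XD)\ge0$. By (3) with $s=1/c$,
$$G=2cI-c^2D+E,\qquad 0\preceq E\preceq4\Delta I.$$
Since $X\preceq\Pi_\star$ and $X\preceq I-\Pi$, the matrix $X$ has at most $\min(p,m-p)$ positive eigenvalues, each at most one. Hence $\operatorname{tr}(XG)\le\operatorname{tr}(XE)\le4\Delta\min(p,m-p)$.

Now take $s=\operatorname{tr}(\Pi D)/p$. Then (3) gives $\operatorname{tr}(\Pi G)\ge p/s$ and $\operatorname{tr}(\Pi_\star G)\le pc^2(2+2\gamma^2-s)$. The efficiency bound follows from $s(2+2\gamma^2-s)\le(1+\gamma^2)^2$.

*Tightness.* Fix $\rho\in[0,1)$ and an angle $\omega=2\pi j/k\in(0,\pi)$ with integers $j,k$ and $\cos\omega>\rho$. A state consists of coordinates $x_i\in\mathbb Z_k$ for $i\le p$ and $(y_i,z_i)\in\{\pm1\}^2$ for $p<i\le m$. With probability $1-\eta$, the chain applies $x_i\mapsto x_i+j$ and $(y_i,z_i)\mapsto(y_i,-z_i)$ to all coordinates. Otherwise it restarts uniformly. The chain is ergodic with uniform $\xi$. The dictionary
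$$\psi_i=\sqrt2\cos\frac{2\pi x_i}k\quad(i\le p),\qquad\psi_i=\sqrt{\tfrac{1+\rho}2}\,y_i+\sqrt{\tfrac{1-\rho}2}\,z_i\quad(i>p)$$
is whitened.

Both $P$ and $P^*$ preserve the zero-mean functions of each coordinate, so $C_1,T,M$ and $G$ are diagonal. The entries of $C_1$ are $(1-\eta)\cos\omega$ for $i\le p$ and $(1-\eta)\rho$ for $i>p$. SFA therefore selects the first $p$ features.

All these matrices are continuous at $\eta=0$. There the state determines the past, and thus $G=M$. The spectral measures at $\eta=0$ are concentrated on $\pm\omega$ for $i\le p$. For $i>p$ they have mass $\frac{1+\rho}2$ at $0$ and $\frac{1-\rho}2$ at $\pi$. Letting $\eta\to0$ and then $\cos\omega\downarrow\rho$ yields
$$G_{ii}\to(1+\gamma^2-2\gamma\rho)^{-1}\quad(i\le p),\qquad G_{ii}\to c^2(1+\gamma^2+2\gamma\rho)\quad(i>p).$$
For $\rho=\gamma$ these limits differ by $4\Delta$, and one can exchange $\min(p,m-p)$ features. For $\rho=0$ their ratio is $\big(\frac{1-\gamma^2}{1+\gamma^2}\big)^2$, and all $p$ features can be exchanged if $p\le m/2$. ∎

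### Proof of Theorem 4

(a) Given the data, the mean of the output is $Q=\sum_iQ_iu_iu_i^\top$. The conditional expected regret is $\operatorname{tr}(XG)$ with $X:=\Pi_\star-Q$. Note that $\operatorname{tr}X=0$ and $\|X\|_F^2\le2p$. Moreover,
$$\operatorname{tr}\big(X(\hat M-\Delta Q)\big)=\sum_i(u_i^\top\Pi_\star u_i-Q_i)(\lambda_i-\mu-\Delta Q_i)\le0,$$
because the second factor is positive only if $Q_i=1$ and negative only if $Q_i=0$. By (2), $G=M-\Delta I+\Delta R$ with $0\preceq R\preceq I$. Therefore
$$\operatorname{tr}(XG)\le\Delta\operatorname{tr}\big(X(Q+R)\big)+\sqrt{2p}\,\|\hat M-M\|_F .$$

The quadratic form of $X$ is nonnegative on the range of $\Pi_\star$ and nonpositive on its kernel. Hence the $p$ largest eigenvalues of $X$ are nonnegative and the others are nonpositive. It follows that $\operatorname{tr}(XR)\le\operatorname{tr}(XR')$, where $R'$ projects onto $p$ leading eigenvectors of $X$.

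Every projector of rank $p$ has squared Frobenius distance $v:=p(m-p)/m$ from $\frac pmI$. Using $Q=\Pi_\star-X$ and $\operatorname{tr}X=0$, we obtain
$$\operatorname{tr}\big(X(Q+R')\big)=\operatorname{tr}\Big(X\big(\Pi_\star+R'-\tfrac{2p}mI\big)\Big)-\|X\|_F^2\le2\sqrt v\,\|X\|_F-\|X\|_F^2\le v .$$
Lemma 9 bounds $\mathbb E\|\hat M-M\|_F$.

(b) The output $\Pi$ maximizes $\operatorname{tr}(\Pi\hat M)$. By (2),
$$c\operatorname{tr}(\Pi G)\ge\operatorname{tr}(\Pi M)\ge\operatorname{tr}(\Pi_\star G)-\sqrt{2p}\,\|\hat M-M\|_F .$$
Since $\|I-\gamma P\|\le2$, we have $\operatorname{tr}(\Pi_\star G)\ge p/4$. Divide by $c\operatorname{tr}(\Pi_\star G)$ and apply Lemma 9. ∎

### Proof of Theorem 5

*The chain.* Fix $L\ge2$ and a unit vector $a\in\mathbb R^L$. For each $i\in[m]$, let $q^i_+$ and $q^i_-$ be strictly positive distributions on $[K]$. The states are a hub $o$, ramp states $(i,\sigma,j)$ and corridor states $[i,\ell,j]$, where $\sigma=\pm1$, $\ell\in[K]$ and $j\in[L]$. The transitions are as follows.

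- The chain stays at the hub with probability $1-1/L$. Otherwise it moves to a uniformly chosen state $(i,\sigma,1)$.
- On ramps and in corridors, $j$ increases by one while $j<L$.
- From $(i,\sigma,L)$ the chain moves to $[i,\ell,1]$ with probability $q^i_\sigma(\ell)$.
- From $[i,\ell,L]$ it returns to the hub.

With $B:=\sqrt{3mL}$, the steady state distribution is
$$\xi(o)=\frac13,\qquad\xi(i,\sigma,j)=\frac1{2B^2},\qquad\xi[i,\ell,j]=\frac{q^i_+(\ell)+q^i_-(\ell)}{2B^2}.$$
From any state, the chain is at the hub after $2L$ steps with probability at least $(1-1/L)^{2L}\ge1/16$. Coupling at the hub shows that the mixing condition holds with $\tau=32L$.

Let $\mathbf 1_i$ be the $i$-th coordinate vector. Set $\psi(i,\sigma,j):=B\sigma a_j\mathbf 1_i$, and $\psi:=0$ elsewhere. This dictionary is whitened and bounded by $B$. Neither $\mathcal Z$ nor $\psi$ depends on the distributions $q^i_\pm$. For $K=\lfloor(N-1)/(mL)\rfloor-2$, the instance belongs to $\mathcal C(N,\tau,B)$.

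*The matrix $G$.* Put $y_j:=\sum_{k\le j}\gamma^{j-k}a_k$. The unique solution of $g=\psi+\gamma P^*g$ is
$$g(o)=0,\qquad g(i,\sigma,j)=B\sigma y_j\mathbf 1_i,\qquad g[i,\ell,j]=B\gamma^jy_L\frac{q^i_+(\ell)-q^i_-(\ell)}{q^i_+(\ell)+q^i_-(\ell)}\mathbf 1_i .$$
At corridor entrances this is Bayes' rule. At the hub it holds because $\sum_\ell(q^i_+(\ell)-q^i_-(\ell))=0$. All other states have a unique predecessor. Thus $G$ is diagonal, with $G_{ii}=\alpha+\beta\,\theta(q^i_+,q^i_-)$, where
$$\alpha:=\sum_{j=1}^Ly_j^2,\qquad\beta:=y_L^2\sum_{j=1}^L\gamma^{2j},\qquad\theta(q_+,q_-):=\sum_\ell\frac{(q_+(\ell)-q_-(\ell))^2}{2(q_+(\ell)+q_-(\ell))}\in[0,1].\tag{5}$$

*The prior.* Fix $\eta>0$ and take $\nu_0,\nu_1,\kappa'$ from Lemma 10. For large $N$ we have $K\ge N/(2mL)$, so that lemma applies to all $n\le\kappa N/\log N$ with $\kappa=\kappa'/(2mL)$. Draw a uniform $p$-subset $S\subset[m]$. Given $S$, draw the pairs $(q^i_+,q^i_-)$ independently, from $\nu_1$ if $i\in S$ and from $\nu_0$ otherwise.

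Give the algorithm $n$ independent samples from each $q^i_\sigma$. Every simulator call, including a draw from $\xi$, can be answered with independent randomness and at most one unused sample. For every $S$, the law of these samples is within total variation $m\eta$ of their law when all pairs come from $\nu_0$.

Under the latter law, the output $\Pi$ is independent of $S$, and so $\sum_{i\in S}\Pi_{ii}\in[0,p]$ has mean $p^2/m$. Under the actual prior it follows that
$$\mathbb E\operatorname{tr}(\Pi G)\le p\alpha+\beta\Big(\frac{p^2}m+(p+1)m\eta\Big),\qquad\mathbb E\operatorname{tr}(\Pi_\star G)\ge p\alpha+\beta p(1-\eta).\tag{6}$$
The second bound comes from the coordinate projector onto $S$.

*Choice of the ramp.* For (a), take $a_j$ proportional to $\gamma^{L-j}$. Then $y_L^2=c(1-\gamma^{2L})$ and $\beta=\Delta(1-\gamma^{2L})^2$. Choose $L$ large and then $\eta$ small. By (6), the regret averaged over the prior is at least $\Delta p(m-p)/m-\varepsilon$. The same then holds for some instance.

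For (b), take $a=(0,\dots,0,1)$. Then $\alpha=1$ and $\beta\to\gamma^2c$ as $L\to\infty$. The worst expected efficiency is at most the ratio of the two bounds in (6). As $L\to\infty$ and $\eta\to0$, this ratio tends to $(1+\gamma^2cp/m)/c=1-\gamma^2+\gamma^2p/m$. One choice of $L$ and $\eta$ serves both parts. ∎

### Proof of Theorem 6

We construct an estimate $\hat G$ and output a leading $p$-dimensional eigenspace of its symmetric part. The regret is then at most $\sqrt{2p}\,\|\hat G-G\|_F$. We may assume $n=\lceil CN/\log N\rceil$. Put
$$H:=\frac B{1-\gamma},\qquad b:=\lceil\log^2N\rceil,\qquad J:=\Big\lfloor\frac n{9b}\Big\rfloor,\qquad s:=\frac{\log N}4 .$$
All $o(1)$ terms refer to $N\to\infty$ and are uniform over the class.

*Independent pieces.* Cut $3J$ segments of length $3b$ from the trajectory. Call the last $2b$ states of a segment its *piece* and the last $b$ states its *window*. The pieces are within total variation $3J\,2^{-\lfloor b/\tau\rfloor}=o(1)$ of independent stationary pieces. Reserve $J$ of them for testing. Use a Poisson($J$) number of the others for training; this number exceeds $2J$ with probability $o(1)$, in which case the output is arbitrary. The regret never exceeds $p/(1-\gamma)^2$. At a cost of $o(1)$, we may therefore assume an unlimited supply of independent pieces.

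Within windows we use the truncated traces $\bar e_t:=\sum_{k<b}\gamma^k\psi(x_{t-k})$. Their norm is at most $H$, and $\bar g(x):=\mathbb E[\bar e_t\mid x_t=x]$ is within $H\gamma^b$ of $g(x)$.

*The estimator.* Let $k_x$ be the number of training windows that contain $x$. Let $y(x)$ be the average, over these windows, of the trace at the *last* visit to $x$, with $y(x)=0$ if $k_x=0$. Define
$$u(k):=\frac{(-s)^kk!}{(2k+1)!},\qquad\hat g(x):=(1-u(k_x))\,y(x),\qquad\hat G:=\frac1J\sum_t\bar e_t\,\hat g(x_t)^\top,$$
where $t$ runs over the final times of the test pieces. Note that $u(0)=1$ and $|u(k)|\le s^k/(k+1)!\le e^s/(k+1)$.

Given the training pieces, $\hat G$ has mean $F:=\sum_x\xi(x)\bar g(x)\hat g(x)^\top$. Since $e^{2s}=\sqrt N$,
$$\mathbb E\|\hat G-F\|_F^2\le4H^4e^{2s}/J=o(1).$$

*Bias.* Let $a_x\ge\xi(x)$ be the probability that a window contains $x$. Then $k_x$ is Poisson with mean $\lambda_x=Ja_x$. Counting visits from the first one onwards gives
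$$b\,\xi(x)\le a_x\sum_{k<b}P^k(x,x)\le a_x\big(b\,\xi(x)+2\tau\big),\qquad\text{so}\qquad\sum_x\frac{\xi(x)}{a_x}\le1+\frac{2\tau N}b .$$

Given $x_t=x$, the event that $t$ is the last visit depends only on later states, whereas $\bar e_t$ depends only on earlier ones. By the Markov property, the trace at the last visit has mean exactly $\bar g(x)$, given that the window contains $x$. Hence $\mathbb E\hat g(x)=(1-\mathbb Eu(k_x))\,\bar g(x)$, where
$$\mathbb Eu(k_x)=e^{-\lambda_x}\sum_{k\ge0}\frac{(-s\lambda_x)^k}{(2k+1)!}=e^{-\lambda_x}\frac{\sin\sqrt{s\lambda_x}}{\sqrt{s\lambda_x}} .$$
This is at most $(s\lambda_x)^{-1/2}$ in absolute value. By the Cauchy-Schwarz inequality,
$$\|\mathbb EF-G\|_F\le H^2\Big(\sum_x\frac{\xi(x)}{sJa_x}\Big)^{1/2}+2H^2\gamma^b\le H^2\sqrt{72\tau/C}+o(1).$$

*Variance.* The training pieces form a Poisson process of total intensity $J$. The Poincaré inequality for Poisson processes (Last and Penrose, 2017, Theorem 18.7), applied to each entry of the bounded statistic $F$, states that
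$$\mathbb E\|F-\mathbb EF\|_F^2\le J\,\mathbb E\|F^+-F\|_F^2,$$
where $F^+$ is computed with one additional independent piece. That piece changes $\hat g(x)$ only for the at most $b$ states in its window. Each change is at most
$$\frac{2H}{k_x+1}+H\big(|u(k_x)|+|u(k_x+1)|\big)\le\frac{4He^s}{k_x+1}.$$
We have $\mathbb E(k_x+1)^{-2}\le2/\lambda_x^2$ and $\xi(x)/\lambda_x\le1/J$. The Cauchy-Schwarz inequality over the window therefore gives
$$\mathbb E\|F-\mathbb EF\|_F^2\le32\,b^2H^4e^{2s}/J=o(1).$$

Altogether, the expected regret is at most $12H^2\sqrt{p\tau/C}+o(1)$. Choose $C$ and then $N_0$ large enough. ∎

### Proof of Theorem 8

Let $\phi=U^\top\psi$. Both $P$ and $P^*$ fix the constants, so
$$f_r=(1-\gamma)^{-1}\langle1,r\rangle_\xi+\sum_{i,j}\phi_i\,(A^{-1})_{ij}\,\langle\phi_j,r\rangle_\xi=:Kr .$$
Expanding $\mathcal L(\Pi)=\|\Theta-K\|_{HS}^2$ in an orthonormal basis that extends $1,\phi_1,\dots,\phi_p$ gives (4).

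Let $\tilde C$ be the Frobenius projection of $\hat C_1$ onto the convex set of matrices with operator norm at most one. This set contains $C_1$, so the projection does not increase the estimation error. The algorithm minimizes the last two terms of (4), with $\tilde C,\hat T$ in place of $C_1,T$.

The matrices $T$, $A^{-1}$ and the estimate $\tilde A^{-1}$ have operator norm at most $(1-\gamma)^{-1}$. Moreover, $\|\tilde A^{-1}-A^{-1}\|_F\le(1-\gamma)^{-2}\|\hat C_1-C_1\|_F$. Uniformly in $U$, the estimated objective is therefore within a constant multiple of $\|\hat C_1-C_1\|_F+\|\hat T-T\|_F$ of the true one. The constant depends only on $\gamma$ and $p$, and Lemma 9 gives the rate.

For SFA, use the instances from the proof of Theorem 3 with $\rho=\gamma$. There $C_1\to\gamma I$, so $A^{-1}\to cI$. By (1), the last two terms of (4) approach $p\Delta-\operatorname{tr}(\Pi M)$. Since $M-G\to0$, the excess LSTD error has the same limit as the regret. ∎

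### Auxiliary Lemmas

**Lemma 9** *On $\mathcal C(N,\tau,B)$, both $\mathbb E\|\hat C_1-C_1\|_F$ and $\mathbb E\|\hat T-T\|_F$ are $O(B^2\sqrt{\tau/n})$, with constants that depend only on $\gamma$.*

**Proof** The matrices $Y_t=\psi(x_{t-k})\psi(x_t)^\top-C_k$ have mean zero and Frobenius norm at most $2B^2$. For $j\ge k$, mixing gives
$$\big\|\mathbb E[Y_{t+j}\mid x_t,x_{t-1},\dots]\big\|_F\le4B^2\,2^{-\lfloor(j-k)/\tau\rfloor}.$$
Summing covariances shows that $\hat C_k$ has total variance $O(B^4(k+\tau)/n)$. Its bias is at most $B^2\min(1,k/n)\le B^2\sqrt{k/n}$. Hence $\mathbb E\|\hat C_k-C_k\|_F=O(B^2\sqrt{(k+\tau)/n})$. Now sum over $k$ with weights $\gamma^k$. ∎

The last lemma is a version of the known $K/\log K$ lower bound for estimating the distance between two distributions (Valiant and Valiant, 2011; Jiao et al., 2018). We include a proof because the exact constant in Theorem 5 requires the two extremes $\theta\approx0$ and $\theta\approx1$.

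**Lemma 10** *For every $\eta>0$ there is $\kappa'>0$ such that the following holds for all large $K$. There are priors $\nu_0,\nu_1$ on pairs of strictly positive distributions on $[K]$ such that*

*(i) $\mathbb E_{\nu_h}|\theta(q_+,q_-)-h|\le\eta$ for $h\in\{0,1\}$, with $\theta$ from (5);*

*(ii) for $n\le\kappa'K/\log K$, the two joint laws of $n$ samples from $q_+$ and $n$ samples from $q_-$ are within total variation $\eta$.*

**Proof** Fix a small $\epsilon>0$, and put $d=\lceil\log K\rceil$ and $\Lambda=d^2/\epsilon$. Constants in $O(\epsilon)$ are absolute.

*Matching moments.* Let $f$ be a polynomial of degree at most $d$ with $f(0)=0$. Markov's polynomial inequality states that $|f'|\le(2d^2/\Lambda)\max_{[0,\Lambda]}|f|$ on $[0,\Lambda]$. Hence $\max_{[0,1]}|f|\le2\epsilon\max_{[0,\Lambda]}|f|$. For $\epsilon<1/2$ the latter maximum is attained in $[1,\Lambda]$, and so $|f(1)|\le2\epsilon\max_{[1,\Lambda]}|f|$.

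By the Hahn-Banach and Riesz theorems, there is a signed measure $\sigma$ on $[1,\Lambda]$ with total mass $|\sigma|\le2\epsilon$ and $\int t^j\sigma(dt)=1$ for $1\le j\le d$. The measure $\mu:=\delta_1-t^{-1}\sigma(dt)$ then has vanishing moments of orders $2,\dots,d$. For $v\in\mathbb R^2$, let $\mu_v$ be its image under $t\mapsto tv$. Define
$$\zeta:=\mu_{(1,0)}+\mu_{(0,1)}-\mu_{(1,1)}-\mu_{(0,0)} .$$
All moments of $\zeta$ of total degree at most $d$ vanish. For degrees zero and one the four terms cancel. For higher degrees each term is zero.

Write points of the plane as $(w_+,w_-)$, and use the norm $\int(1+w_++w_-)\,d|\cdot|$ on signed measures. In this norm, $\zeta$ is within $O(\epsilon)$ of $\delta_{(1,0)}+\delta_{(0,1)}-\delta_{(1,1)}-\delta_{(0,0)}$. Taking positive or negative parts does not increase this distance.

The positive and negative parts of $\zeta$ have the same mass $2+O(\epsilon)$. Normalize them and translate both by $(\epsilon,\epsilon)$. This yields probability measures $\omega_1$ and $\omega_0$ on $[\epsilon,2\Lambda]^2$ with equal moments up to total degree $d$, and
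$$\mathbb E_{\omega_h}w_\pm=\tfrac12+O(\epsilon),\qquad\mathbb E_{\omega_h}|w_+-w_-|=h+O(\epsilon).$$

*The priors.* Under $\nu_h$, draw $(w_+(\ell),w_-(\ell))$ independently from $\omega_h$ for each $\ell\in[K]$. Set $W_\pm=\sum_\ell w_\pm(\ell)$ and $q_\pm=w_\pm/W_\pm$. Since $\Lambda^2/K\to0$, Chebyshev's inequality shows that, with probability $1-o(1)$,
$$W_\pm/K=\tfrac12+O(\epsilon),\qquad\|q_+-q_-\|_{TV}=h+O(\epsilon).$$
Termwise comparison gives $\theta\le\|q_+-q_-\|_{TV}$, and the Cauchy-Schwarz inequality gives $\theta\ge\|q_+-q_-\|_{TV}^2$. This proves (i) for small $\epsilon$ and large $K$.

*Indistinguishability.* Put $\kappa'=\epsilon/(128e^3)$. It suffices to treat $n=\lfloor\kappa'K/\log K\rfloor$. Let $\lambda=8n/K$ and, given the weights, draw independent Poisson counts with means $\lambda w_\pm(\ell)$. Listing the counted labels in random order yields independent samples from $q_\pm$. With probability $1-o(1)$, we have $\lambda W_\pm\ge2n$ and both lists contain at least $n$ entries. It therefore suffices to compare the laws of the counts.

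Under either prior, the pairs of counts are independent across labels. One pair equals $(k,l)$ with probability
$$\sum_{r\ge0}\mathbb E_{\omega_h}\frac{(-\lambda(w_++w_-))^r(\lambda w_+)^k(\lambda w_-)^l}{r!\,k!\,l!}.$$
Terms with $r+k+l\le d$ do not depend on $h$. By the multinomial theorem, the absolute values of all terms with $r+k+l=j$ sum to at most $(8\lambda\Lambda)^j/j!$. Since $d\le2\log K$, our choice of $\kappa'$ gives $8\lambda\Lambda\le d/e^3$. Using $j!\ge(j/e)^j$, the total variation distance for one label is at most $\sum_{j>d}e^{-2j}\le K^{-2}$. For all labels together it is at most $1/K$, which proves (ii). ∎
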